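\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Soundness of Midpoint Trees\\ for Generating Geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
To justify generating geodesics by recursive midpoint prediction, Kasaura proved that an actor-critic iteration started from local distances can, under continuity assumptions, converge only to the true midpoints and distances. We give a short, self-contained proof based on one observation: an update of the critic multiplies the radius within which it is accurate by a fixed factor. The proof needs no additional hypothesis, raises the admissible relative error from $1/9$ to $3-2\sqrt2$, and also shows that the critics converge whenever the actors are continuous.
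\end{abstract}

\section{Introduction}

In many planning problems, the cost of a short move is easy to evaluate, while the distance between remote points is unknown. The \textit{midpoint tree} framework of \citet{kasaura2025} builds shortest paths from such local information. An actor $\pi$ proposes a midpoint for a pair of points, a critic $V$ estimates the distance $d$, and a path is obtained by repeated subdivision.

The soundness theorem for this framework has two parts. The first says that, at a fixed point of the actor-critic update with a uniformly continuous actor, a critic that approximates $d$ on nearby pairs approximates it equally well on all pairs \citep[Proposition~2]{kasaura2025}. The second applies this to limits of the iteration on a compact space \citep[Proposition~6]{kasaura2025}.

The difficulty lies in the lower bound on $V$. A critic may badly underestimate some long distance, and the actor may then select a remote point, where nothing is known about the critic. To exclude this, the original proof first establishes a global upper bound by induction. A second induction then advances three lower bounds together, in small steps determined by the modulus of continuity of $\pi$. Each step uses an estimate of how evenly the actor divides a slightly shorter pair.

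We instead study a single update of an arbitrary critic. Suppose that $V$ has relative error at most $\varepsilon$ at distances below $R$, and put $\lambda:=\sqrt2(1-\varepsilon)/(1+\varepsilon)$. When the actor divides a pair at distance at most $l<\lambda R$, each piece has length either at most $l/\lambda$ or at least $R$. The pieces have length zero when the two points coincide, and continuity keeps them from crossing this gap as the points move apart. Thus both pieces are short, and the updated critic is accurate below $\lambda R$. If $\lambda>1$, a fixed point must therefore be accurate everywhere. Table~\ref{tab:comparison} compares the two arguments.

\begin{table}[ht]
\centering
\begin{tabular}{|r|cc|}
\hline
 & \citet{kasaura2025} & \textbf{This paper}\\
\hline
Inductions on the Radius & two & one\\
Estimate of Even Division & required & not required\\
Auxiliary Constants & $\delta',c_\varepsilon,\eta',\eta$ & $\lambda$\\
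Step for the Lower Bound & $R\mapsto R+\eta$, depends on $\pi$ & $R\mapsto\lambda R$, independent of $\pi$\\
Admissible Error & $\varepsilon<1/9$ & $\varepsilon<3-2\sqrt2\approx0.17$\\
\hline
\end{tabular}
\caption{Comparison of Proofs for the Functional Equation}
\label{tab:comparison}
\end{table}

We also shorten the second part. One compactness argument bounds the initial critic from below by a multiple of the truncated distance $\min\{d,\delta\}$, and the triangle inequality preserves this bound under every update. Finally, since our one-step estimate does not require a fixed point, it gives a sufficient condition for convergence, a question left open by \citet{kasaura2025}.

\section{Related Works}

\subsection{Sub-Goals and Midpoint Trees}

\citet{kaelbling1993} used intermediate states to update goal-conditioned values. \citet{jurgenson2020} introduced sub-goal trees and showed that, on a graph, each update doubles the number of edges in the paths over which the value is optimal. \citet{park2025} developed divide-and-conquer value learning for offline data. Our one-step estimate resembles this doubling, but here the initial values need not be costs of actual paths and may be far too small.

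The closest work is \citet{kasaura2025}, which contains the only earlier proof of the soundness theorem that we know. We take from it the comparison of the actor with a true midpoint, the idea of using continuity to work outward from the diagonal, and the passage to the limit by equicontinuity. The truncated distance replaces several implications proved by separate inductions in its Appendix~A.1. Our main new ingredient is the one-step estimate and its proof by a gap in the possible lengths. No result of that paper is assumed.

\subsection{Discrete Geodesics and Continuity Arguments}

\citet{rumpf2015} proved that discrete path energies, built from a local approximation of the squared Riemannian distance, have minimizers converging to geodesics. They optimize all waypoints jointly, whereas the actor here chooses one point at a time.

Subdivision by repeated midpoints is the construction in Menger's lemma; see \citet{kapovitch2026}. The principle that a continuously varying quantity cannot cross a forbidden interval is the classical continuity, or bootstrap, argument \citep[\S~1.3]{tao2006}. We need only its version for finite sequences.

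\section{Preliminaries and Notation}

In \S~\ref{subsec:space}, we recall the setting of \citet{kasaura2025}. In \S~\ref{subsec:chains}, we record three elementary facts.

\subsection{Quasi-Metric Space}\label{subsec:space}

Throughout, $(X,d)$ is a \textit{pseudo-quasi-metric space}: the function $d:X\times X\to[0,\infty)$ satisfies $d(x,x)=0$ and $d(x,z)\le d(x,y)+d(y,z)$. The balls $B_r(x):=\{y\mid d(x,y)<r\}$ generate its topology, so $x_n\to x$ means $d(x,x_n)\to0$. We equip $X\times X$ with the sum of the distances in the two coordinates, which induces the product topology.

A \textit{midpoint} between $x$ and $y$ is a point $m$ with $d(x,m)=d(m,y)=d(x,y)/2$. If every pair has one, $X$ has the \textit{midpoint property}. The space is \textit{weakly symmetric} if $d(x,x_n)\to0$ implies $d(x_n,x)\to0$. In that case $d$ is continuous, because
\[
|d(x,y)-d(x',y')|\le d(x,x')+d(x',x)+d(y,y')+d(y',y).
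\]

A map $f$ between pseudo-quasi-metric spaces is \textit{uniformly continuous} if, for each $\alpha>0$, there is $\beta>0$ such that $d(u,v)<\beta$ implies $d(f(u),f(v))<\alpha$. Real functions $f_0,f_1,\ldots$ are \textit{eventually equicontinuous} if, for each point $u$ and each $\alpha>0$, there are $I$ and $\beta>0$ such that $|f_i(u)-f_i(v)|<\alpha$ for all $i\ge I$ and $v\in B_\beta(u)$.

\subsection{Midpoints, Chains, and Gaps}\label{subsec:chains}

Let $l:=d(x,y)$. For any $p\in X$, expanding the squares and using $d(x,p)+d(p,y)\ge l$ gives
\begin{equation}\label{eq:mid}
\left(d(x,p)-\frac l2\right)^2+\left(d(p,y)-\frac l2\right)^2\le d(x,p)^2+d(p,y)^2-\frac{l^2}{2}.
\end{equation}

If $X$ has the midpoint property and $N$ is a power of two, repeated insertion of midpoints gives a \textit{chain} $x=z_0,z_1,\ldots,z_N=y$ with $d(z_k,z_{k+1})=l/N$. By the triangle inequality, $d(x,z_k)\le l$ and $d(z_k,y)\le l$ for all $k$.

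Along chains we use the following \textit{gap principle}. Let $a<b$. If a finite real sequence starts at or below $a$, avoids the interval $(a,b)$, and has all increments less than $b-a$, then it stays at or below $a$. Indeed, the successor of a term that is at most $a$ is less than $b$, and hence is again at most $a$.

\section{Theoretical Results}

We describe the actor-critic update in \S~\ref{subsec:tree}. The two parts of the soundness theorem are treated in \S~\ref{subsec:functional} and \S~\ref{subsec:iteration}.

\subsection{Midpoint Tree}\label{subsec:tree}

An \textit{actor} is a map $\pi:X\times X\to X$, and a \textit{critic} is a function $V:X\times X\to\mathbb R$. A midpoint tree is grown by inserting $\pi(x,y)$ between consecutive waypoints $x$ and $y$. We call $\pi$ \textit{greedy} for $V$ if, for all $x,y\in X$,
\begin{equation}\label{eq:greedy}
\pi(x,y)\in\argmin_z\left(V(x,z)^2+V(z,y)^2\right).
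\end{equation}
The \textit{updated critic} is
\begin{equation}\label{eq:update}
V^\pi(x,y):=V(x,\pi(x,y))+V(\pi(x,y),y).
\end{equation}
We say that $\pi$ \textit{fixes the diagonal} if $d(x,\pi(x,x))=d(\pi(x,x),x)=0$ for all $x\in X$.

For $\varepsilon\in(0,1)$ and $R>0$, we call $V$ \textit{$\varepsilon$-accurate below $R$} if
\begin{equation}\label{eq:accurate}
(1-\varepsilon)d(x,y)\le V(x,y)\le(1+\varepsilon)d(x,y)
\end{equation}
whenever $d(x,y)<R$. We write
\[
\lambda:=\sqrt2\,\frac{1-\varepsilon}{1+\varepsilon}.
\]
Note that $\lambda<2$, and that $\lambda>1$ exactly when $\varepsilon<3-2\sqrt2$.

\subsection{Functional Equation}\label{subsec:functional}

The first part of the soundness theorem concerns solutions of $V^\pi=V$. The statement below is Proposition~2 of \citet{kasaura2025}, with $1/9$ replaced by the larger constant $3-2\sqrt2$. It assumes neither compactness nor any symmetry of $d$.

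\begin{proposition}\label{prop:fixed}
Let $(X,d)$ have the midpoint property. Suppose that $\pi$ is greedy for $V$, is uniformly continuous, and fixes the diagonal, and that $V^\pi=V$.

If $0<\varepsilon<3-2\sqrt2$ and $V$ is $\varepsilon$-accurate below some $\delta>0$, then (\ref{eq:accurate}) holds for all $x,y\in X$. If every such $\varepsilon$ admits such a $\delta$, then $V=d$ and $\pi(x,y)$ is always a midpoint between $x$ and $y$.
\end{proposition}

We derive it from the following one-step estimate.

\begin{lemma}\label{lem:step}
Let $(X,d)$ have the midpoint property, let $V$ be $\varepsilon$-accurate below $R$, and let $\pi$ be greedy for $V$.
\begin{enumerate}
\item $V^\pi\le(1+\varepsilon)d$ on pairs at distance less than $2R$.
\item If $\pi$ is uniformly continuous and fixes the diagonal, then $V^\pi$ is $\varepsilon$-accurate below $\lambda R$.
\end{enumerate}
\end{lemma}

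\begin{proof}
Let $d(u,v)<2R$, let $w:=\pi(u,v)$, and let $m$ be a midpoint between $u$ and $v$. Since (\ref{eq:accurate}) applies to $(u,m)$ and $(m,v)$, greediness gives
\begin{equation}\label{eq:squares}
V(u,w)^2+V(w,v)^2\le V(u,m)^2+V(m,v)^2\le\frac{(1+\varepsilon)^2}{2}\,d(u,v)^2.
\end{equation}
The first claim follows from $(a+b)^2\le2(a^2+b^2)$.

Let $s$ be either $d(u,w)$ or $d(w,v)$. If $s<R$, the corresponding term on the left of (\ref{eq:squares}) is at least $(1-\varepsilon)^2s^2$. Discarding the other term, we obtain
\begin{equation}\label{eq:gap}
s<R\implies s\le d(u,v)/\lambda.
\end{equation}

For the second claim, only the lower bound remains. Let $l:=d(x,y)<\lambda R$, take a chain $z_0,\ldots,z_N$ from $x$ to $y$, and put
\[
s_k:=d(x,\pi(x,z_k)),\qquad t_k:=d(\pi(z_k,y),y).
\]
By (\ref{eq:gap}) for the pairs $(x,z_k)$ and $(z_k,y)$, these numbers avoid the interval $(l/\lambda,R)$. Since $\pi$ fixes the diagonal, $s_0=t_N=0$. By the triangle inequality,
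\[
s_{k+1}-s_k\le d(\pi(x,z_k),\pi(x,z_{k+1})),\qquad
t_k-t_{k+1}\le d(\pi(z_k,y),\pi(z_{k+1},y)).
\]
For large $N$, uniform continuity makes both right-hand sides less than $R-l/\lambda$ for all $k$. The gap principle, applied to $(s_0,\ldots,s_N)$ and $(t_N,\ldots,t_0)$, gives $s_N,t_0\le l/\lambda<R$. Hence (\ref{eq:accurate}) applies to both $(x,\pi(x,y))$ and $(\pi(x,y),y)$, and
\[
V^\pi(x,y)\ge(1-\varepsilon)(s_N+t_0)\ge(1-\varepsilon)d(x,y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Since $V^\pi=V$, Lemma~\ref{lem:step} shows that $V$ is $\varepsilon$-accurate below $\lambda^n\delta$ for every $n$. As $\lambda>1$, this covers all pairs. If $\varepsilon$ can be arbitrarily small, then $V=d$. In that case, comparing $p:=\pi(x,y)$ with a midpoint in (\ref{eq:greedy}) shows that the right-hand side of (\ref{eq:mid}) is at most zero, so $p$ is a midpoint.
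\end{proof}

\begin{remark}
The squares in (\ref{eq:greedy}) supply the factor $\sqrt2$ that allows $\lambda>1$, and uniform continuity prevents the actor from crossing the gap. Neither hypothesis can simply be removed, as the examples in Remarks~3 and~4 of \citet{kasaura2025} show.
\end{remark}

\subsection{Iteration}\label{subsec:iteration}

We now start from a function $C$ that represents our local knowledge of $d$. The following hypotheses are those of \citet{kasaura2025}.

\begin{assumption}\label{assump:C}
The space $(X,d)$ is compact, is weakly symmetric, and has the midpoint property. The function $C:X\times X\to\mathbb R$ is continuous, and the following hold at every $x\in X$.
\begin{enumerate}
\item $C(x,y_n)\to0$ implies $d(x,y_n)\to0$.
\item For each $\varepsilon>0$, there is $r>0$ such that $|C-d|\le\varepsilon d$ on $B_r(x)\times B_r(x)$.
\end{enumerate}
\end{assumption}

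Consider any critics $V_i$ and actors $\pi_i$, for $i=0,1,\ldots$, such that
\begin{equation}\label{eq:iteration}
V_0=C,\qquad \pi_i\text{ is greedy for }V_i,\qquad V_{i+1}=V_i^{\pi_i}.
\end{equation}
The second part of the soundness theorem \citep[Proposition~6]{kasaura2025} identifies their limits.

\begin{proposition}\label{prop:limit}
Under Assumption~\ref{assump:C} and (\ref{eq:iteration}), suppose that $V_i\to V$ and $\pi_i\to\pi$ pointwise, that the $V_i$ are eventually equicontinuous, and that $\pi$ is continuous. Then $V$ and $\pi$ satisfy the hypotheses of Proposition~\ref{prop:fixed} for every $\varepsilon\in(0,3-2\sqrt2)$. In particular, $V=d$ and $\pi(x,y)$ is always a midpoint between $x$ and $y$.
\end{proposition}

The proof is in Appendix~\ref{app:limit}.

When the actors $\pi_i$ are themselves continuous, Lemma~\ref{lem:step} applies directly to the iteration, and neither convergence nor equicontinuity has to be assumed. This additional result is not needed for the soundness theorem.

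\begin{proposition}\label{prop:convergence}
Under Assumption~\ref{assump:C} and (\ref{eq:iteration}), suppose that $\pi_i$ is continuous for all $i\ge i_0$. Then, uniformly in $x,y\in X$,
\[
V_i(x,y)\to d(x,y),\qquad d(x,\pi_i(x,y))\to\frac{d(x,y)}2,\qquad d(\pi_i(x,y),y)\to\frac{d(x,y)}2.
\]
\end{proposition}

The proof is in Appendix~\ref{app:convergence}.

\section{Conclusion and Future Work}

We reproved both parts of Kasaura's soundness theorem from a one-step estimate: a greedy update with a uniformly continuous actor that fixes the diagonal multiplies the radius of accuracy by $\lambda$. The same estimate gives convergence of the critics when the actors are continuous.

We do not know whether Proposition~\ref{prop:fixed} holds for all $\varepsilon<1$. Also, like the original results, our results rely on continuity of the actor, while many spaces admit no continuous choice of midpoints. It would be useful to find a condition, suited to such spaces, that still keeps the actor from crossing the gap in (\ref{eq:gap}).

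\appendix

\section{Proofs}

Assumption~\ref{assump:C} and (\ref{eq:iteration}) are in force throughout this appendix.

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

Every continuous map $f$ from $X\times X$ to $X$ or $\mathbb R$ is uniformly continuous, by the usual Heine--Cantor argument. Indeed, suppose that $d(u_n,v_n)\to0$ while $d(f(u_n),f(v_n))$ stays bounded away from zero. As $X\times X$ is compact and first countable, we may assume that $u_n\to u$, and then $v_n\to u$ as well. Continuity and weak symmetry give
\[
d(f(u_n),f(v_n))\le d(f(u_n),f(u))+d(f(u),f(v_n))\to0,
\]
a contradiction.

The next lemma contains all that we need to know about the iterates.

\begin{lemma}\label{lem:local}
For each $\varepsilon\in(0,1)$, there is $\delta>0$ such that every $V_i$ is $\varepsilon$-accurate below $\delta$ and satisfies
\begin{equation}\label{eq:truncated}
V_i\ge(1-\varepsilon)\min\{d,\delta\}\quad\text{on }X\times X.
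\end{equation}
Moreover, every $\pi_i$ fixes the diagonal.
\end{lemma}

\begin{proof}
Let $E\subseteq X\times X$ be the closure of the set where $|C-d|>\varepsilon d$. A pair with $d(x,y)=0$ lies in every open set $B_r(x)\times B_r(x)$, so it lies outside $E$ by the second condition of Assumption~\ref{assump:C}. By the first condition, applied to a constant sequence, $C(x,y)=0$ implies $d(x,y)=0$. Thus the continuous functions $d$ and $|C|$ are positive on the compact set $E$, and there is $\delta>0$ such that both are at least $\delta$ on $E$.

We check that $C\ge0$, which was not assumed. Outside $E$ we have $C\ge(1-\varepsilon)d\ge0$, so $-C$ avoids $(0,\delta)$ on all of $X\times X$. Also, $C(x,x)=0$ and $C$ is uniformly continuous. The gap principle for $-C(x,z_k)$ along a sufficiently fine chain from $x$ to $y$ gives $C(x,y)\ge0$.

Hence $C,d\ge\delta$ on $E$ and $|C-d|\le\varepsilon d$ outside $E$, which proves both bounds for $V_0=C$. Suppose that they hold for $V_i$. The right-hand side of (\ref{eq:truncated}) satisfies the triangle inequality, so (\ref{eq:update}) gives (\ref{eq:truncated}) for $V_{i+1}$. Together with the first claim of Lemma~\ref{lem:step}, this shows that $V_{i+1}$ is $\varepsilon$-accurate below $\delta$.

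Finally, let $p:=\pi_i(x,x)$. Since $V_i(x,x)=0$, comparison with $z=x$ in (\ref{eq:greedy}) gives $V_i(x,p)=V_i(p,x)=0$. By (\ref{eq:truncated}), $d(x,p)=d(p,x)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
If $u_i\to u$ in $X\times X$, eventual equicontinuity and pointwise convergence give
\[
|V_i(u_i)-V(u)|\le|V_i(u_i)-V_i(u)|+|V_i(u)-V(u)|\to0.
\]
Fix $x,y,z\in X$ and put $p_i:=\pi_i(x,y)$. We may therefore let $i\to\infty$ in
\begin{gather*}
V_{i+1}(x,y)=V_i(x,p_i)+V_i(p_i,y),\\
V_i(x,p_i)^2+V_i(p_i,y)^2\le V_i(x,z)^2+V_i(z,y)^2.
\end{gather*}
Thus $V^\pi=V$ and $\pi$ is greedy for $V$. Letting $i\to\infty$ in Lemma~\ref{lem:local} shows that, for each $\varepsilon$, $V$ is $\varepsilon$-accurate below some $\delta>0$. Since $d$ is continuous, it also shows that $\pi$ fixes the diagonal. Finally, $\pi$ is continuous and hence uniformly continuous, so Proposition~\ref{prop:fixed} applies.
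\end{proof}

\subsection{Proof of Proposition~\ref{prop:convergence}}\label{app:convergence}

\begin{proof}
Let $0<\varepsilon<3-2\sqrt2$ and take $\delta$ from Lemma~\ref{lem:local}. For $i\ge i_0$, the actor $\pi_i$ is uniformly continuous and fixes the diagonal. By Lemma~\ref{lem:step}, $V_i$ is therefore $\varepsilon$-accurate below $\lambda^{i-i_0}\delta$. Compactness makes $D:=\sup d$ finite, so this radius exceeds $D$ for all large $i$.

For such $i$, we have $|V_i-d|\le\varepsilon D$ everywhere. Moreover, with $p:=\pi_i(x,y)$ and $l:=d(x,y)$, inequalities (\ref{eq:accurate}) and (\ref{eq:squares}) give
\[
d(x,p)^2+d(p,y)^2-\frac{l^2}2\le\left(\frac{(1+\varepsilon)^2}{(1-\varepsilon)^2}-1\right)\frac{l^2}2\le\frac{2\varepsilon D^2}{(1-\varepsilon)^2}.
\]
Since $\varepsilon$ is arbitrarily small, (\ref{eq:mid}) completes the proof.
\end{proof}

\end{document}
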